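\documentclass[fleqn,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\em Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\begin{document}

\title{A short proof for the Sequential Multiknapsack polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Sequential Multiple Knapsack Problem every item size divides the next one. Detti defined a recursive family of inequalities for this problem. His main theorem states that they are valid, and that each optimal solution in a certain normal form satisfies one of them with equality. We give a short proof of a stronger statement: a single inequality of the family is tight at all the optimal solutions. The proof compares the marginal values of two dynamic programs, one for the objective function and one for the left-hand side of the inequality. A linear description of the polytope follows. Its variables are the total numbers of packed items of each type, and we show by examples that the description fails in the form in which it was originally stated.
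\end{abstract}

\section{Introduction}

An instance of the Sequential Multiple Knapsack Problem (SMKP) consists of item types $N=\{1,\ldots,n\}$ and of $m$ knapsacks with integer capacities $c_1,\ldots,c_m$. There are $b_j$ items of type $j$, each with value $v_j$ and positive integer size $s_j$, and $s_j$ divides $s_{j+1}$ for $j<n$. A feasible solution puts $x_{i,j}$ items of type $j$ into knapsack $i$, so that $\sum_j s_jx_{i,j}\le c_i$ for all $i$ and $\sum_i x_{i,j}\le b_j$ for all $j$. The total value of the packed items is to be maximized. Types of nonpositive value can be discarded, so we take $v>0$.

For one knapsack and unbounded supplies, the problem and its polyhedra were studied by Marcotte \cite{Mar} and by Pochet and Wolsey \cite{PWo}. For one knapsack and bounded supplies, polynomial algorithms are due to Hartmann and Olmstead \cite{HO} and to Verhaegh and Aarts \cite{VA}, and the polytope was described by Pochet and Weismantel \cite{PW}. For several knapsacks, Detti gave a polynomial algorithm in \cite{D09} and extended the method of \cite{PW} in \cite{D14}. There, the items are gathered into blocks, the solutions are restricted to two normal forms (OPT and ordered), and the optimal ones are enumerated by exchange arguments. A family of inequalities is then defined recursively, with two possible coefficients for each variable. The main theorem \cite[Theorem 5.5]{D14} shows, by a case analysis based on the enumeration, that the inequalities are valid and that every optimal solution in normal form is tight for one of them.

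In this paper we prove that theorem without blocks, normal forms or exchange arguments, and in a stronger form: one inequality is tight at {\em all} the optimal solutions. The marginal values of the capacity form a sorted list, and each new item type is inserted into this list at some position. We show that the two coefficients allowed in \cite{D14} correspond to the only two positions that can occur. If the true position is always chosen, then the list of the inequality is constant wherever the list of the objective function is, and so every optimal choice for the objective function is optimal for the inequality too.

The description of the polytope is a quick consequence. The version printed in \cite[Theorem 5.6]{D14} is false as it stands, and we prove the corrected one: the inequalities, taken over all value vectors, describe the convex hull of the vectors $(\sum_i x_{i,j})_{j\in N}$. The case $m=1$ gives a description of the polytope studied in \cite{PW}.

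Several ingredients are known. The inequalities and the concavity of their right-hand sides come from \cite{PW,D14}. The operations on lists are those of the grouping algorithm of \cite{D09}; for sizes that are powers of two they already appear in the package-merge algorithm of Larmore and Hirschberg \cite{LH}. Lemma \ref{lem:count} takes the place of \cite[Lemmas 4.2 and 4.3]{D14}. Proving completeness by finding an inequality that is tight at all the optimal solutions is a standard technique \cite{Lov}, also used in \cite{PW,D14}. The step that we believe to be new is the comparison of lists in Lemma \ref{lem:compare}. No result of these papers is assumed.

Section \ref{sec:form} gives an aggregate formulation of SMKP, and Section \ref{sec:trans} reduces the transformed problem of \cite{D14} to it. Section \ref{sec:opt} characterizes the optimal solutions. Section \ref{sec:hull} contains the main theorem and the description of the polytope.

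\section{An aggregate formulation for SMKP}\label{sec:form}

The {\em aggregate} of a solution $x$ is the vector $z$ with $z_j=\sum_i x_{i,j}$. Let $C_j=\sum_i s_j\lfloor c_i/s_j\rfloor$ and
\begin{equation}\label{eq:X}
X=\Big\{z\in\mathbb{Z}^n:\ 0\le z_j\le b_j \text{ and } \sum_{\ell\ge j}s_\ell z_\ell\le C_j \text{ for } j=1,\ldots,n\Big\}.
\end{equation}

\begin{proposition}\label{prop:pack}
$X$ is the set of the aggregates of the feasible solutions of SMKP.
\end{proposition}
\begin{proof}
The items of types $j,\ldots,n$ load every knapsack with a multiple of $s_j$, so the constraints are necessary. Conversely, given $z\in X$, pack its items one at a time, in the order of types $n,\ldots,1$. If an item of type $j$ fits nowhere, then each knapsack $i$ has load $s_j\lfloor c_i/s_j\rfloor$. The items already packed then have total size $C_j$, and $z$ violates the $j$-th constraint.
\end{proof}

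We shall study every set of the form \eqref{eq:X} in which $s_j$ divides $s_{j+1}$ and $C_j$, and $C_1\ge\cdots\ge C_n\ge0$, with $C_j=C_{j+1}$ when $s_j=s_{j+1}$. Types of equal size may come in any order, and $b_j=0$ is allowed. Define the integers $\kappa_1=1$, $e_1=0$, and
\[
\kappa_j=s_j/s_{j-1},\qquad e_j=(C_{j-1}-C_j)/s_{j-1}\qquad\text{for } j\ge2 .
\]
For an integer vector $z$, let $r_j=(C_j-\sum_{\ell>j}s_\ell z_\ell)/s_j$ be the room left for type $j$ by the later types, and let $r_0=r_1-z_1$. Then
\begin{equation}\label{eq:r}
r_n=C_n/s_n,\qquad r_{j-1}=e_j+\kappa_j(r_j-z_j),
\end{equation}
and $z\in X$ if and only if $0\le z_j\le\min\{b_j,r_j\}$ for all $j$.

\section{The transformed problem}\label{sec:trans}

The main theorem of \cite{D14} is stated for a transformed problem. We recall it only to check that it is covered by \eqref{eq:X}.

Let $1=d_1<\cdots<d_l$ be the distinct sizes, and fix $k\ge1$ and $1\le b\le l$. There are $l$ {\em parts}, with capacities ${\bf F}=(F_1,\ldots,F_l)$, where $\min\{d_h,d_b\}$ divides $F_h$. There are blocks $w=1,\ldots,k$, with sizes $f_w$, profits $p_w>0$ and multiplicities $\tilde b_{w,q}$ for $q\le b$. The numbers $f_w\tilde b_{w,q}/d_q$ are integers, and $f_w$ divides $d_q$ whenever $\tilde b_{w,q}>0$. The set $MP(k,b,{\bf F})$ consists of the nonnegative integer vectors $y=(y^h_{w,q})$, indexed by $w\le k$, $q\le b$ and $q\le h\le l$, such that
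\[
\sum_{w,q}\Big\lceil \frac{f_wy^h_{w,q}}{d_q}\Big\rceil d_q\le F_h\ \text{ for all } h,\qquad
\sum_{h}\Big\lceil \frac{f_wy^h_{w,q}}{d_q}\Big\rceil\le\frac{f_w\tilde b_{w,q}}{d_q}\ \text{ for all } w,q .
\]
The objective function is $\sum p_wy^h_{w,q}$. In \cite{D14}, $MP^{OO}(k,b,{\bf F})$ denotes the subset of the OPT and ordered solutions, and $MO^{OO}(k,b,{\bf F})$ consists of the optimal solutions that lie in this subset. Our proof does not depend on what the two normal forms are.

Regard each pair $(w,q)$ as an item type $j$, order the pairs by $q$ and then by $w$, and put
\[
s_j=d_q,\quad b_j=\frac{f_w\tilde b_{w,q}}{d_q},\quad v_j=\frac{p_wd_q}{f_w},\quad
C_j=\sum_{h\ge q}F_h,\quad z_j(y)=\frac{f_w}{d_q}\sum_h y^h_{w,q}.
\]
These data define a set $X$, and the objective value of $y$ is $v\cdot z(y)$. Each $e_j$ is either $0$ or one of $F_1/d_1,\ldots,F_{b-1}/d_{b-1}$.

\begin{proposition}\label{prop:trans}
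For every $y\in MP(k,b,{\bf F})$ there is $\bar z\in X$ with $z(y)\le\bar z$. If $y$ is optimal, then $z(y)$ belongs to $X$ and maximizes $v\cdot z$ over $X$.
\end{proposition}
\begin{proof}
Take $\bar z_j=\sum_h\lceil f_wy^h_{w,q}/d_q\rceil$. Adding the constraints of the parts $h\ge q$ shows that $\bar z\in X$. Conversely, every point of $X$ is $z(y')$ for some $y'\in MP(k,b,{\bf F})$: pack its items as in Proposition \ref{prop:pack}, using for size $d_q$ the parts $h\ge q$, whose capacities are multiples of $d_q$. So, for an optimal $y$, we have $\max_{z\in X}v\cdot z\le v\cdot z(y)\le v\cdot\bar z$. Equality holds throughout, and $v>0$ gives $z(y)=\bar z$.
\end{proof}

\section{Computing the optimal solutions}\label{sec:opt}

For a vector $u\ge0$, define functions of an integer $r\ge0$ by $\phi^u_0=0$ and
\begin{align}
\bar\phi^u_j(r)&=\phi^u_{j-1}(e_j+\kappa_jr),\label{eq:bar}\\
\phi^u_j(r)&=\max\big\{\bar\phi^u_j(r-\xi)+u_j\xi:\ \xi=0,1,\ldots,\min\{b_j,r\}\big\}.\label{eq:dp}
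\end{align}
They depend only on the components $u_1,\ldots,u_j$ of $u$.

\begin{lemma}\label{lem:dp}
The maximum of $u\cdot z$ over $X$ is $\phi^u_n(C_n/s_n)$. A point $z\in X$ attains it if and only if, for every $j$, the maximum in \eqref{eq:dp} for $r=r_j$ is attained at $\xi=z_j$.
\end{lemma}
\begin{proof}
By \eqref{eq:r}, every $z\in X$ satisfies $\phi^u_j(r_j)\ge\phi^u_{j-1}(r_{j-1})+u_jz_j$, with equality exactly when $z_j$ attains the maximum in \eqref{eq:dp}. Add these inequalities over $j$. All of them can be made tight by choosing $z_n,\ldots,z_1$ in turn.
\end{proof}

The marginal values of these functions form the {\em lists}
\[
L^u_j(r)=\phi^u_j(r)-\phi^u_j(r-1),\qquad \bar L^u_j(r)=\bar\phi^u_j(r)-\bar\phi^u_j(r-1)\qquad(r=1,2,\ldots).
\]

\begin{lemma}\label{lem:lists}
The lists are nonincreasing and eventually zero. They are obtained from $L^u_0=(0,0,\ldots)$ by two operations.

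{\em Grouping:} to get $\bar L^u_j$, delete the first $e_j$ entries of $L^u_{j-1}$, cut the rest into consecutive groups of $\kappa_j$ entries, and replace each group by its sum.

{\em Insertion:} to get $L^u_j$, insert $b_j$ copies of $u_j$ into $\bar L^u_j$, keeping the list sorted.
\end{lemma}
\begin{proof}
We use induction on $j$. The grouping rule restates \eqref{eq:bar}, and it keeps a list nonincreasing. Therefore, by \eqref{eq:dp}, $\phi^u_j(r)-\bar\phi^u_j(0)$ is the largest sum of $r$ numbers chosen from the entries of $\bar L^u_j$ and $b_j$ copies of $u_j$. This is the insertion rule.
\end{proof}

\noindent{\bf Example.} The instance used in \cite{D14} has capacities $7,2,6$, bounds $2,4,8,7,2,1$, and
\[
s=(1,2,2,2,4,4),\qquad v=(4,28,15,14,28,32).
\]
Here $C=(15,14,14,14,8,8)$, $e_2=1$, $e_5=3$ and $\kappa_2=\kappa_5=2$. Writing $\lambda^{[r]}$ for $r$ copies of $\lambda$ and omitting the final zeros, we get
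\begin{align*}
&L^v_1=(4,4),\qquad \bar L^v_2=(4),\qquad L^v_4=(28^{[4]},15^{[8]},14^{[7]},4),\\
&\bar L^v_5=(43,30^{[3]},29,28^{[3]},4),\qquad L^v_6=(43,32,30^{[3]},29,28^{[5]},4).
\end{align*}
The deleted entries add up to $\phi^v_6(0)=88$. The optimum is $\phi^v_6(2)=88+43+32=163$, attained by $z=(1,4,1,0,0,1)$.

\section{Description of the convex hull of the feasible solutions}\label{sec:hull}

We first define the inequalities of \cite{D14}, measuring capacity in multiples of the current size. Write $\lambda^+=\max\{\lambda,0\}$. For $\rho>0$, let $\tau_0=0$ and
\begin{equation}\label{eq:tau}
\bar\tau_j=\Big\lfloor\frac{(\tau_{j-1}-e_j)^+}{\kappa_j}\Big\rfloor,\qquad
\tau_j=\begin{cases}\bar\tau_j+b_j&\text{if } v_j>\rho s_j,\\ \bar\tau_j&\text{otherwise.}\end{cases}
\end{equation}
The {\em threshold} $t_j$ is the value of $\bar\tau_j$ for $\rho=v_j/s_j$.

For the types with $s_j=s_1$, put $a_j=1$ and $g_j(r)=\min\{r,b_1+\cdots+b_j\}$. For each later type in turn, choose a {\em position} $\pi_j\in\{t_j,t_j+1\}$, write $\bar g_j(r)=g_{j-1}(e_j+\kappa_jr)$, and put
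\begin{align}
a_j&=\bar g_j(\pi_j+1)-\bar g_j(\pi_j),\label{eq:a}\\
g_j(r)&=\bar g_j(r-\sigma)+a_j\sigma,\qquad\text{where }\sigma=\min\{b_j,(r-\pi_j)^+\}.\label{eq:g}
\end{align}
Each choice of the positions gives an inequality
\begin{equation}\label{eq:ineq}
\sum_{j=1}^n a_jz_j\le g_n(C_n/s_n).
\end{equation}

For the data of Section \ref{sec:trans} and $z=z(y)$, these inequalities form the set $I(k,b,{\bf F})$ of \cite[Section 5]{D14}. In the notation used there, with $j=(w,q)$, the positions $t_j$ and $t_j+1$ give the coefficients $\alpha_{w,q}$ and $\beta_{w,q}$, and
\[
g_j(r)=g_{w,q}(rd_q),\quad \sigma=\sigma_{w,q},\quad (r-\sigma)d_q=U,\quad t_j=\lfloor f({\cal H}^q_w)/d_q\rfloor .
\]
To check the last identity, recall how $f({\cal H}^q_w)$ is computed. One goes through the types preceding $j$ and keeps a running total $\theta$ of the size of the items whose ratio of value to size exceeds $v_j/s_j$. On leaving the size $d_h$, one subtracts $\min\{\lfloor\theta/d_h\rfloor d_h,F_h\}$ from $\theta$.\footnote{This is the recursion given in \cite{D14} for the last type, applied to the instance from which the pairs after $(w,q)$ have been removed, as is done there before Theorem 4.6. The formula for $\bar H^g_j$ in that paper must not be read as also leaving out the later blocks at the steps $g<q$, since the theorem would then be false. For example, take sizes $1,2,4$, values $1,4,4$, bounds $3,4,1$ and ${\bf F}=(0,8,4)$, with the first and third types in one block. That reading gives $t_3=2$ instead of $0$, and the inequalities $z_1+2z_2\le11$ and $z_1+z_2\le7$. Neither is tight at the only optimal point $(0,4,1)$.} The subtraction turns $\lfloor\theta/d_h\rfloor$ into $(\lfloor\theta/d_h\rfloor-F_h/d_h)^+$. Hence the number of whole multiples of the current size contained in $\theta$ obeys \eqref{eq:tau}.

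The first lemma identifies the right-hand side of \eqref{eq:ineq}.

\begin{lemma}\label{lem:g}
For every choice of the positions, $a\ge0$ and $g_j=\phi^a_j$ for all $j$. If $s_j>s_1$, then $a_j=\bar L^a_j(\pi_j+1)$.
\end{lemma}
\begin{proof}
If $s_j=s_1$, then $\phi^a_j(0)=0$ and $L^a_j$ consists of $b_1+\cdots+b_j$ ones followed by zeros, so $g_j=\phi^a_j$. Otherwise $\bar g_j=\bar\phi^a_j$ by induction, and \eqref{eq:a} says that $a_j=\bar L^a_j(\pi_j+1)\ge0$. The copies of $a_j$ can thus be inserted right after the first $\pi_j$ entries of $\bar L^a_j$. The first $r$ entries of $L^a_j$ are then $\sigma$ of these copies and the first $r-\sigma$ entries of $\bar L^a_j$, so \eqref{eq:g} equals $\phi^a_j(r)$.
\end{proof}

Let $\pi^*_j$ be the number of entries of $\bar L^v_j$ greater than $v_j$. This is the position at which type $j$ enters the list of the objective function. The second lemma shows that it is an allowed position.

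\begin{lemma}\label{lem:count}
$\pi^*_j\in\{t_j,t_j+1\}$ for all $j$.
\end{lemma}
\begin{proof}
Fix $\rho>0$, and call an entry of $\bar L^v_j$ or $L^v_j$ {\em large} if it exceeds $\rho s_j$. We show by induction that $\bar L^v_j$ has $\bar\tau_j$ or $\bar\tau_j+1$ large entries, and that $L^v_j$ has $\tau_j$ or $\tau_j+1$. The lemma is the case $\rho=v_j/s_j$.

The claim holds for the zero list $\bar L^v_1$, and an insertion adds exactly $\tau_j-\bar\tau_j$ large entries. Consider the grouping of $L^v_{j-1}$ for $j\ge2$. After the deletion, the large entries form an initial segment of length $\tau$ or $\tau+1$, where $\tau=(\tau_{j-1}-e_j)^+$. Since
\[
\kappa_j\bar\tau_j\le\tau\qquad\text{and}\qquad\tau+1\le\kappa_j(\bar\tau_j+1),
\]
the first $\bar\tau_j$ groups contain only large entries, and the groups after the $(\bar\tau_j+1)$-th contain none. As $s_j=\kappa_js_{j-1}$, the former have large sums and the latter do not.
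\end{proof}

The third lemma compares the lists of $v$ with those of the corresponding inequality.

\begin{lemma}\label{lem:compare}
Let $a$ be the coefficient vector given by the positions $\pi_j=\pi^*_j$. Then, for all $j$ and all $r\ge1$,
\begin{equation}\label{eq:sign}
\bar L^v_j(r)\le v_j\ \Rightarrow\ \bar L^a_j(r)\le a_j,\qquad\quad
\bar L^v_j(r)\ge v_j\ \Rightarrow\ \bar L^a_j(r)\ge a_j .
\end{equation}
\end{lemma}
\begin{proof}
Say that a list $A$ {\em follows} a list $V$ if $V(r)=V(r')$ implies $A(r)=A(r')$. We prove \eqref{eq:sign} by induction on $j$, together with the claim that $L^a_j$ follows $L^v_j$. If $s_j=s_1$, then $a_j=1$, and the lists of $a$ arise from those of $v$ by replacing each positive entry with $1$. Both statements hold in this case.

Let $s_j>s_1$, and write $V=\bar L^v_j$, $A=\bar L^a_j$ and $\pi=\pi^*_j$, so that $a_j=A(\pi+1)$. Two distinct groups of a nonincreasing list have the same sum only if all their entries are equal. Since $L^a_{j-1}$ follows $L^v_{j-1}$, we deduce that $A$ follows $V$.

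If $V(r)\le v_j$, then $r>\pi$, so $A(r)\le a_j$. If $V(r)\ge v_j$, then either $r\le\pi$, so that $A(r)\ge a_j$, or $V(r)=V(\pi+1)=v_j$, so that $A(r)=a_j$. This proves \eqref{eq:sign}.

Finally, $L^v_j$ and $L^a_j$ arise from $V$ and $A$ by inserting the copies of $v_j$ and $a_j$ at the same place, after the first $\pi$ entries. By \eqref{eq:sign}, $V(r)=v_j$ implies $A(r)=a_j$. Hence $L^a_j$ follows $L^v_j$.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Let $v>0$. Every inequality \eqref{eq:ineq} is valid for $X$. One of them, the one with positions $\pi^*_j$, holds with equality at all the points that maximize $v\cdot z$ over $X$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:dp} and \ref{lem:g}, the right-hand side of \eqref{eq:ineq} is the maximum of $a\cdot z$ over $X$. This gives validity.

Now take the positions $\pi^*_j$, as Lemma \ref{lem:count} permits, and let $z$ maximize $v\cdot z$ over $X$. Fix $j$. When $\xi$ is increased to $\xi+1$, the expression maximized in \eqref{eq:dp} for $r=r_j$ changes by
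\[
\Delta^u(\xi)=u_j-\bar L^u_j(r_j-\xi),\qquad 0\le\xi<\min\{b_j,r_j\},
\]
and this is nonincreasing in $\xi$. By Lemma \ref{lem:dp}, $z_j$ is a maximizer for $u=v$. So $\Delta^v(\xi)\ge0$ for $\xi<z_j$, and $\Delta^v(\xi)\le0$ for $\xi\ge z_j$. By \eqref{eq:sign} the same holds for $\Delta^a$, so $z_j$ is also a maximizer for $u=a$. As this is true for every $j$, Lemma \ref{lem:dp} gives $a\cdot z=\phi^a_n(C_n/s_n)=g_n(C_n/s_n)$.
\end{proof}

\begin{corollary}\label{cor:detti}
For all $k$, $b$ and ${\bf F}$ as in Section \ref{sec:trans}:
\begin{enumerate}
\item[1)] the left-hand sides of the inequalities in $I(k,b,{\bf F})$ do not depend on $F_b,\ldots,F_l$;
\item[2)] these inequalities are valid for $MP(k,b,{\bf F})$;
\item[3)] one of them holds with equality at all the optimal solutions in $MP(k,b,{\bf F})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The capacities enter \eqref{eq:tau}--\eqref{eq:g} only through the numbers $e_j$, which gives 1). Since $a\ge0$, statements 2) and 3) follow from Theorem \ref{thm:main} and Proposition \ref{prop:trans}.
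\end{proof}

Corollary \ref{cor:detti} contains \cite[Theorems 5.4 and 5.5]{D14}. There, 2) is asserted only for $MP^{OO}(k,b,{\bf F})$, and 3) only for the points of $MO^{OO}(k,b,{\bf F})$, with an inequality that may vary from point to point.

\medskip
\noindent{\bf Example} (continued). We have $(t_2,\ldots,t_6)=(0,4,12,4,0)$ and $(\pi^*_2,\ldots,\pi^*_6)=(0,4,12,5,1)$. These positions give $L^a_4=(1^{[20]})$, $\bar L^a_5=(2^{[8]},1)$, and the inequality
\[
z_1+z_2+z_3+z_4+2z_5+2z_6\le8,
\]
which is tight at the optimal point $(1,4,1,0,0,1)$.

\subsection{Description of the aggregate polytope}

Let $Q$ be the convex hull of the aggregates of the feasible solutions of SMKP, that is, $Q={\rm conv}(X)$. For a nonempty set $W\subseteq N$ and a positive vector $v\in\mathbb{R}^W$, let ${\cal I}(W,v)$ be the set of the inequalities \eqref{eq:ineq} for the instance having only the types in $W$, with values $v$. It depends only on how the ratios $v_j/s_j$ are ordered, so only finitely many such sets occur.

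The set ${\cal I}(W)$ of \cite{D14} is formed in the same way, except that types of equal size and value are first merged, and the types of each size are listed in the order of their blocks. The proof below applies to that variant as well: Theorem \ref{thm:main} allows any order within a size, and merging maps the feasible points onto the feasible points and preserves their values.

\begin{theorem}\label{thm:hull}
$Q$ is described by $z\ge0$ and by the inequalities in ${\cal I}(W,v)$, for all nonempty $W\subseteq N$ and all positive $v\in\mathbb{R}^W$.
\end{theorem}
\begin{proof}
Removing items from a feasible solution leaves it feasible, so the inequalities are valid by Theorem \ref{thm:main}. The set ${\cal I}(\{j\},v)$ consists of $z_j\le\min\{C_j/s_j,b_j\}$. This forces $z_j=0$ if no item of type $j$ can be packed. We may therefore discard such types and assume that $Q$ is full-dimensional.

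Consider a facet of $Q$, defined by $v\cdot z\le v_0$, that is not one of the facets $z_j=0$. Then $v\ge0$, because $v_j<0$ would force $z_j=0$ on the facet. Let $W=\{j:v_j>0\}$. Every vertex of the facet, restricted to $W$, is optimal for the instance with types $W$ and values $v$. By Theorem \ref{thm:main}, a single inequality in ${\cal I}(W,v)$ is tight at all these vertices. It is valid and has a coefficient equal to $1$, so it defines the facet.
\end{proof}

\subsection{The polytope $P^{OO}$}

It remains to relate Theorem \ref{thm:hull} to the polytope considered in \cite[Theorem 5.6]{D14}. Let $1=d_1<\cdots<d_l$ be the distinct sizes. Cut knapsack $i$ into $l$ parts, with capacities
\[
r^h_i=d_h\lfloor c_i/d_h\rfloor-d_{h+1}\lfloor c_i/d_{h+1}\rfloor\quad(h<l),\qquad r^l_i=d_l\lfloor c_i/d_l\rfloor,
\]
where part $h$ accepts only the sizes up to $d_h$. Let $F_h=\sum_ir^h_i$, and let $x^h_{i,j}$ count the items of type $j$ in part $h$ of knapsack $i$. The aggregates of these solutions still form the set $X$, by the argument of Proposition \ref{prop:pack}.

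A solution is {\em OPT} if, for each $h$, no rearrangement of its items has a greater value in the parts $1,\ldots,h$. It is {\em ordered} if no set of two or more items in the parts $h$, of total size at most $d_h$, has the same size and value as a single item that is unpacked or lies in a later part. The polytope $P^{OO}$ is the convex hull of the OPT and ordered solutions, and it depends on $v$.

The statement in \cite{D14} is that nonnegativity and the sets ${\cal I}(W)$, $W\subseteq N$, describe $P^{OO}$. It needs three corrections.

\begin{enumerate}
\item[(a)] {\em The variables must be aggregated.} Take two knapsacks of capacity $2$, with $s=(1,2)$, $b_1=1$ and $b_2=2$. Put the item of type 1 and half an item of type 2 into the first knapsack. The aggregate $(1,\frac12)$ lies in $Q$, so this point satisfies all the inequalities, and it even respects the capacities. But every feasible solution has at most one item in the first knapsack.

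\item[(b)] {\em The value vector must vary.} Take one knapsack of capacity $2$, with $s=(1,2)$, $b_1=2$ and $b_2=1$. For $v=(1,1)$ we get $t_2=1$, and $a_2=0$ for both positions. The sets $W$ then yield only $z_1\le2$ and $z_2\le1$, which admit the infeasible point $(2,1)$.

\item[(c)] {\em With ties, solutions that are not ordered cannot be excluded.} In the same instance, take $v=(1,2)$. The solution with two items of type 1 is not ordered. Its aggregate $(2,0)$ is a vertex of $Q$, so it satisfies all the inequalities but is not the aggregate of a point of $P^{OO}$.
\end{enumerate}

In the absence of such ties, Theorem \ref{thm:hull} describes exactly the image of $P^{OO}$ under aggregation. In all cases, $P^{OO}$ and $Q$ have the same optimal value.

\begin{proposition}
Let $v>0$. Some optimal solution of SMKP is OPT and ordered. If no set of two or more items has the same size and value as a single item, then $Q$ is the image of $P^{OO}$ under aggregation.
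\end{proposition}
\begin{proof}
We read the algorithm of \cite{D09} off the lists. Attach a bundle of items to each entry of the lists of $v$: the empty set to an initial zero, one item to an inserted entry, and the union of the bundles to the sum of a group. The bundles of $L^v_j$ are disjoint, have size at most $s_j$, and have the entries as their values.

For each $h$, let $j$ be the last type of size $d_h$. Put the first $F_h/d_h$ bundles of $L^v_j$ into the parts $h$, with $r^h_i/d_h$ of them in knapsack $i$. For $h<l$ these are the entries deleted next, so no item is used twice. Since $\phi^v_j(0)$ is the sum of the entries deleted earlier, the parts $1,\ldots,h$ receive the value $\phi^v_j(F_h/d_h)$. By Lemma \ref{lem:dp}, applied to these parts and to the types $1,\ldots,j$, this is the most they can hold.

So there are solutions that maximize the value in the parts $1,\ldots,h$ for all $h$ at once, and all of them are optimal and OPT. Choose one for which the numbers of items in the parts $1,2,\ldots,l$ form a lexicographically smallest vector. If it is not ordered, exchange the offending set, lying in the parts $h$, with the single item. This preserves the total size and value at every part index, and Proposition \ref{prop:pack} allows the items at each index to be redistributed among the knapsacks. The number of items in the parts $h$ drops and the earlier parts are unchanged, a contradiction.

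Under the additional hypothesis every solution is ordered. Given $z\in X$, apply the construction with the bounds $z_j$ in place of $b_j$. The result is optimal for these bounds, so its aggregate is $z$, and it is OPT.
\end{proof}

\begin{thebibliography}{9}

\bibitem{D09} P. Detti, A polynomial algorithm for the multiple knapsack problem with divisible item sizes, {\em Information Processing Letters} 109 (2009), 582--584.

\bibitem{D14} P. Detti, On the Sequential Multiknapsack polytope, arXiv:1406.3131 (2014).

\bibitem{HO} M. Hartmann and T. Olmstead, Solving sequential knapsack problems, {\em Operations Research Letters} 13 (1993), 225--232.

\bibitem{LH} L. L. Larmore and D. S. Hirschberg, A fast algorithm for optimal length-limited Huffman codes, {\em Journal of the ACM} 37 (1990), 464--473.

\bibitem{Lov} L. Lov\'asz, Graph theory and integer programming, {\em Annals of Discrete Mathematics} 4 (1979), 141--158.

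\bibitem{Mar} O. Marcotte, The cutting stock problem and integer rounding, {\em Mathematical Programming} 33 (1985), 82--92.

\bibitem{PW} Y. Pochet and R. Weismantel, The sequential knapsack polytope, {\em SIAM Journal on Optimization} 8 (1998), 248--264.

\bibitem{PWo} Y. Pochet and L. A. Wolsey, Integer knapsack and flow covers with divisible coefficients: polyhedra, optimization and separation, {\em Discrete Applied Mathematics} 59 (1995), 57--74.

\bibitem{VA} W. F. J. Verhaegh and E. H. L. Aarts, A polynomial-time algorithm for knapsack with divisible item sizes, {\em Information Processing Letters} 62 (1997), 217--221.

\end{thebibliography}

\end{document}
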